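# The Limits of Covariance-Insured Classification with Ultrahigh-Dimensional Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature with no mean difference can still improve a classifier through its correlations. We determine how much of this gain can be learned when the mean difference is $s$-sparse and the covariance matrix satisfies $\max_i\sum_j|\Sigma_{ij}|^h\le M$. Existing theory assumes $M\ll(n/\log p)^{(1-h)/2}$. We prove that, in ultrahigh dimension, the Bayes risk is attainable if and only if $s\log p\ll n$ and
$$M\ll\min\{n/\log p,\ \sqrt{n/\log n}\}^{1-h}.$$
With $d$ nonzero covariances per row, the minimax excess risk has order $\{(s+d)\log p+d^2\log d\}/n$. For $h>0$ and fixed $M$, the radius $M$ and the condition number enter the *exponent* of the rate, and we find their contribution to first order in $1/\log M$. There are also regimes in which the Bayes risk is attainable, but not by any rule that retains polynomially many features in $n$.

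## 1. Introduction

Genomic and imaging studies record far more features than subjects, and few features differ in mean between classes. The others may still help, because they predict the noise in those few. Li et al. [10] call such features marginally uninformative but jointly informative (MUJI). Their covariance-insured screening (CIS) thresholds the sample covariance matrix and explores the connected components of the marginal signals. It then applies linear discriminant analysis to the best features found there, at most $n$ in their implementation.

Their misclassification theory, like that of Shao et al. [11], rests on the operator norm bound of Bickel and Levina [1]. With $C_{h,p}=\max_i\sum_j|\Sigma_{ij}|^h\le M$, both papers require
$$\rho_n:=M(\log p/n)^{(1-h)/2}\to0. \tag{1.1}$$
This is (A10) in [10]. Cai and Zhou [3] showed, under a growth restriction on $M$, that $\rho_n$ is the optimal rate for estimating $\Sigma$.

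Classification needs only the vector $\beta=\Sigma^{-1}(\mu_1-\mu_2)$. Its minimax theory is known when $\beta$ is sparse or lies in an $\ell_q$ ball with $q\le1$ [2, 8]. Those results do not settle the present model, in which a single marginal signal can make $\|\beta\|_1$ as large as a power of $p$.

In this paper we give a lower bound over all classifiers and a procedure that attains the resulting boundary. The lower bound uses a tree of strong correlations to spread one known signal over many leaves. Undetectable MUJI features are then attached to the leaves. The procedure estimates products $\Sigma v$ directly, pooling covariances that are too small to detect individually. Table 1 summarizes the consequences.

**Table 1.** Uniform attainability of the Bayes risk when $s$ is fixed, $\log p\asymp n^\xi$ with $0<\xi<1$, and $M=n^\gamma$ with $\gamma>0$.

| Rules | Condition | Status |
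|---|---|---|
| Thresholding [11], CIS [10] | $\gamma<(1-h)(1-\xi)/2$ | assumed there |
| Confined to thresholded components | $\gamma<(1-h)(1-\xi)/2$ | necessary (Theorem 4) |
| Using $n^{O(1)}$ features | no $\gamma>0$ suffices | Theorem 4 |
| Unrestricted | $\gamma<(1-h)\min(1-\xi,1/2)$ | necessary and sufficient (Corollary 3) |

Section 2 describes the procedure and Section 3 states the results. Section 4 constructs the hard examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Covariance aggregation and classification

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|A\|_\infty$ for the largest absolute row sum of a matrix. The unit $\ell_1$, $\ell_2$ and $\ell_\infty$ balls are $\mathbb B_1$, $\mathbb B_2$ and $\mathbb B_\infty$. We set $0^0=0$.

The numbers $h\in[0,1)$ and $r\in(0,1)$ are fixed. Positive constants $c,K$ depend only on $(h,r)$ and may change from line to line. Put
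$$a=\sqrt{\frac{\log p}{n}},\qquad q=\frac{1-\sqrt{1-r^2}}{r},\qquad\text{so that}\quad r=\frac{2q}{1+q^2}.$$

### 2.2. Method

We observe $n$ independent vectors from each of $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$. Let $\delta=\mu_1-\mu_2$, $\beta=\Sigma^{-1}\delta$ and $\Delta^2=\delta'\beta$. The parameter space $\Theta(s,M)$ is defined by
$$\|\delta\|_0\le s,\qquad 1\le\|\delta\|\le2,\qquad C_{h,p}\le M,\qquad\|\Sigma-I\|\le r.$$
Up to a common rescaling, the last condition is the eigenvalue assumption (A4) of [10]. In terms of the condition number bound $\kappa=(1+r)/(1-r)$, we have $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Let $R(\hat f)$ be the average of the two error probabilities of a rule $\hat f$, given the training data. The Bayes risk is $R_{\rm OPT}=\Phi(-\Delta/2)$. We study
$$\mathcal R^*=\inf_{\hat f}\sup_{\Theta(s,M)}\{\mathbb ER(\hat f)-R_{\rm OPT}\},$$
where the infimum includes nonlinear rules. Since $R_{\rm OPT}$ is bounded away from zero, $\mathcal R^*\to0$ means that some rule is uniformly asymptotically optimal in the sense of [10, 11].

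The procedure uses the fact that $\beta$, although dense, is weakly compressible. Set
$$G=9M^{1/(2-h)}/r,\qquad s_k=sG^{2k},\qquad A=16/(1-q)^2,$$
and define the closed convex set
$$\mathcal C=A\mathbb B_2\ \cap\ \bigcap_{k\ge0}Aq^k\big(\sqrt{s_k}\,\mathbb B_1+\mathbb B_2\big).$$
Rank the coordinates of a vector $v$ by magnitude. Let $v^{(0)}$ keep the first $s$ of them. For $k\ge1$, let $v^{(k)}$ keep those with ranks in $(\lceil s_{k-1}\rceil,\lceil s_k\rceil]$.

**Lemma 1.** *If $qG\ge2$, then $\beta\in\mathcal C$ throughout $\Theta(s,M)$. Every $v\in\mathcal C$ satisfies $\|v^{(k)}\|\le Kq^k$ for all $k\ge0$.*

The proof adapts the Chebyshev argument of Demko, Moss and Smith [6] for inverses of band matrices.

We next define an estimator of $\Sigma v$. Let $\hat\Sigma$ be the second moment matrix of $m$ independent $N(0,\Sigma)$ vectors. For a vector $v\neq0$ with support $V$, put
$$a_m=\sqrt{\log p/m},\qquad b_m=\sqrt{\log(e|V|)/m},$$
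$$\mathcal K=\big\{z\in70(a_m\mathbb B_2+b_m\mathbb B_\infty)\subset\mathbb R^V:\ |z'v|\le70a_m\|v\|\big\}.$$
For each row $i$, take the minimizer of least Euclidean norm in
$$\hat x_i\in\arg\min\Big\{\sum_{j\in V}|v_j||x_j|:\ \hat\Sigma_{Vi}-x\in\mathcal K\Big\}. \tag{2.1}$$
Set $\hat y(v)=(\hat x_i'v)_{i\le p}$ and $\hat y(0)=0$.

### 2.3. Aggregation and classification steps

*Aggregation step*

1. Obtain $\hat\delta$ from $\bar X^{(1)}-\bar X^{(2)}$ by setting to zero the entries of magnitude at most $4a$.
2. Transform the within-class residuals orthogonally into $2n-2$ independent $N(0,\Sigma)$ vectors. Form disjoint batches of sizes $m_j=\lfloor n/j^2\rfloor$, for $1\le j\le J=\lfloor1/a\rfloor$. Let $\hat y_j$ denote $\hat y$ computed from batch $j$.
3. Start from $v_J=0$. With $\Pi_{\mathcal C}$ the Euclidean projection onto $\mathcal C$, compute for $j=J,\dots,1$
$$v_{j-1}=\Pi_{\mathcal C}\Big(v_j+\hat\delta-\sum_k\hat y_j\big(v_j^{(k)}\big)\Big).$$

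*Classification step*

4. Put $\hat\beta=v_0$ and $\hat\mu=(\bar X^{(1)}+\bar X^{(2)})/2$. Assign $X_{\rm new}$ to class 1 exactly when $\hat\beta'(X_{\rm new}-\hat\mu)\ge0$.

**Remark.** The constraints in $\mathcal C$ with $(qG)^k\ge\sqrt p$ are redundant, so the procedure solves polynomially many second-order cone programs. Program (2.1) is a weighted relative of the Dantzig selector [4]. It pays for $\log p$ once per row, through the Euclidean ball, and pays only for $\log|V|$ per entry. Thresholds below the universal level have also been used in sparse principal component analysis [7] and for sparse linear functionals [5].

## 3. Theoretical properties

Define
$$\phi=\frac{s\log p}{n},\qquad \psi(\ell)=\max\left\{\Big[M\Big(\frac{\log p}{n}\Big)^{1-h}\Big]^{2/(2-h)},\ M^2\Big(\frac{\ell}{n}\Big)^{1-h}\right\}.$$
Put $\psi_1=\psi(\log M)$, $\psi_2=\psi(\log(Mn^h))$, and
$$\vartheta_1=\frac{\log(1/q)}{\log(M^{1/(2-h)}/6)},\qquad\vartheta_2=\frac{\log(1/q)}{\log(9M^{1/(2-h)}/r)}.$$
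We use the following assumptions.

(B1) $p\ge n^{40}$, $n\ge n_0$ and $M\ge M_0$, where $n_0,M_0$ are sufficiently large constants depending on $(h,r)$.

(B2) $\phi\le1$ and $\psi_1\le1$.

The exponent 40 has not been optimized. The ultrahigh-dimensional regime $\log p\asymp n^\xi$ satisfies this requirement on $p$ for large $n$.

**Theorem 2 (Minimax Misclassification Rate).** *Under (B1)–(B2):*

*(T2.1) We have $\mathcal R^*\ge c\,(\phi+\phi^{\vartheta_1}\psi_1^{1-\vartheta_1})$. For $s=1$, this holds even if $\mu_1$ and $\mu_2$ are known.*

*(T2.2) The rule of Section 2.3 has expected excess risk at most $K(\phi+\phi^{\vartheta_2}\psi_2^{1-\vartheta_2})$, uniformly over $\Theta(s,M)$.*

**Corollary 3 (Sharp Boundary and Rates).** *Assume (B1).*

*(C3.1) If $\log p=o(n)$, then $\mathcal R^*\to0$ if and only if*
$$s\log p=o(n)\quad\text{and}\quad M=o\Big(\min\Big\{\frac n{\log p},\sqrt{\frac n{\log n}}\Big\}^{1-h}\Big).$$

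*(C3.2) Assume (B2), and suppose that $h=0$ or that $M\ge n^\epsilon$ for a fixed $\epsilon>0$. Then $\mathcal R^*\asymp\phi+\psi_1$, with constants also depending on $\epsilon$ in the second case. In particular, for $h=0$ and $M=d$,*
$$\mathcal R^*\asymp\frac{(s+d)\log p+d^2\log d}{n}.$$

*(C3.3) Let $h>0$, let $s$ and $M$ be fixed, and let $\log p\asymp n^\xi$ with $0<\xi<1$. Put $\tau=(1-h)\min\{1,2(1-\xi)/(2-h)\}$. Then $(1-h)(1-\xi)<\tau<1-\xi$, and*
$$n^{-\tau-\vartheta_1(1-\xi-\tau)+o(1)}\le\mathcal R^*\le n^{-\tau-\vartheta_2(1-\xi-\tau)+o(1)}.$$
*Both $\vartheta_1$ and $\vartheta_2$ equal $(2-h)\log(1/q)/\log M+O(1/\log^2M)$.*

**Remark.** By (C3.1), the admissible covariance sparsity does not deteriorate with $p$ until $\log p$ reaches $\sqrt{n\log n}$. Part (C3.3) treats bounded $C_{h,p}$, which is assumption (A1) of [10]. It shows that no single exponent describes that assumption: the exponent always exceeds $\tau$, and it tends to $\tau$ as the constant $M$ grows.

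The next theorem shows that two ingredients of CIS each prevent it from reaching these rates.

**Theorem 4 (Limits of Screening).** *Assume (B1)–(B2).*

*(T4.1) Let $s\le F\le p/(4M^2)$. At some point of $\Theta(s,M)$, every rule that uses at most $F$ coordinates of $X_{\rm new}$ has excess risk at least $c(s/F)^{\vartheta_1}$. The coordinates may be selected using both the training data and the true parameters.*

*(T4.2) Threshold the pooled within-class sample covariance matrix at any level $\alpha\ge A_0a$, where $A_0$ is an absolute constant. Consider rules that use only the connected components meeting the support of $\delta$. At some point of $\Theta(s,M)$, every such rule has expected excess risk at least $c\,n^{-h\vartheta_1/2}\min(1,\rho_n^2)$.*

**Remark.** Take $h=0$, $s=1$, $\log p\asymp n^{1/2}$ and $M=n^{2/5}$. Then $\mathcal R^*\asymp n^{-1/10}$. In contrast, the rules in (T4.2) have worst-case excess risk bounded away from zero. So does every rule that retains $n^{O(1)}$ features. We do not impose the minimum-covariance condition (A3) or the growth condition (A8) of [10], so these statements show how far its guarantees can be extended.

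## 4. Least favorable examples

*Example 1 (Spreading the signal).* Let $D=\lfloor(M/4)^{2/(2-h)}\rfloor$. Given $\bar N\ge1$, let $k\ge1$ be the smallest integer with $N:=sD^k\ge\bar N$. Let $\mathcal U$ be a forest of $s$ complete $D$-ary trees of depth $k$, and let $\mathcal L$ be its $N$ leaves. Then
$$\bar N\le N\le D\max(s,\bar N),\qquad|\mathcal U|\le2N.$$
On $\mathcal U$, let $\Sigma_0$ have unit diagonal, entry $-r/(2\sqrt D)$ on every edge, and zeros elsewhere. Let $\mu_2=0$, and let $\mu_1=\delta$ equal $s^{-1/2}$ at the roots and zero elsewhere. The features outside $\mathcal U$ are independent standard normal. Write $\beta_0=\Sigma_0^{-1}\delta$ and $\Delta_0^2=\delta'\beta_0$.

*Example 2 (Hidden MUJI features).* Take an integer $t$ and a number $\lambda>0$ with
$$1\le t\le N/2,\qquad t\lambda^h\le M/2,\qquad t\lambda\le r_0:=r(1-r)/2. \tag{4.1}$$
Call a $\mathcal U^c\times\mathcal U$ matrix $E$ *admissible* if its entries lie in $\{0,\lambda\}$, it vanishes outside the columns $\mathcal L$, and each row and column has at most $t$ nonzero entries. Call it *full* if, in addition, $\lfloor N/2\rfloor$ rows have exactly $t$ nonzero entries. Keep the means of Example 1 and use the covariance matrix
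$$\Sigma_E=\begin{pmatrix}\Sigma_0&-E'\\-E&I\end{pmatrix}.$$

**Lemma 5.** *Let $M\ge M_0$ and let $E$ be admissible.*

*(i) The parameter $(\mu_1,\mu_2,\Sigma_E)$ belongs to $\Theta(s,M)$.*

*(ii) On $\mathcal L$, the vector $\beta_0$ has constant value $w/\sqrt N$, where $w^2\ge c\min(1,s/\bar N)^{\vartheta_1}$.*

*(iii) If $E$ is full, then $\Delta_E^2\ge\Delta_0^2+t^2\lambda^2w^2/3$.*

*(iv) The matrix $H_E=(\Sigma_E^{-1})_{\mathcal L\mathcal L}$ is entrywise nonnegative, and $\|H_E\|_\infty\le2/(1-r)$.*

**Lemma 6.** *Assume (B1), (4.1) and $N\le n^3$. Put $\zeta=12n\lambda^2/(1-r)$, and suppose that*
$$\min\{t\zeta,\ 2t^2e^\zeta/N\}\le\tfrac14\log p. \tag{4.2}$$
*Then there is a prior on full matrices $E$ with the following property. For any fixed class labels, the mixture law of $2n+1$ observations is within $n^{-2}$, in total variation, of their law under $E=0$.*

Thus the hidden features lower the Bayes risk, yet their presence cannot be detected. The two alternatives in (4.2) produce the two terms of $\psi$. The use of random sparse rows, compared one row at a time, follows Cai and Zhou [3]. The forest is what makes those rows matter for a single known direction $\delta$.

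## 5. Discussion

Under the sparse covariance model, classification is possible well beyond condition (1.1). Reaching the true boundary requires pooling weak covariances and keeping a very large number of features.

The boundary (C3.1) is exact, and the rates in (C3.2) are sharp up to constants. For $h>0$ and subpolynomial $M$, a gap remains between the two bounds of Theorem 2. For fixed $M$ it is $O(1/\log^2M)$ in the exponent, and we do not determine the exact exponent. Our procedure also takes $(s,M,h,r)$ as inputs. Adaptation to these, diverging $\Delta$, and dimensions comparable to $n$ are not treated here.

## Appendix A. Proofs of the main results

We use four standard facts.

- **(F1)** $P(|\chi_m^2-m|>2\sqrt{mx}+2x)\le2e^{-x}$ [12, Lemma 1].
- **(F2)** If $W$ is centered Gaussian with covariance of norm at most 2, and $f$ is 1-Lipschitz, then $P(f(W)>\mathbb Ef(W)+x)\le e^{-x^2/4}$.
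- **(F3)** The expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than with replacement [9, Theorem 4].
- **(F4)** Let $f_0,f_1,f_2$ be the densities of $N(0,I)$, $N(0,I+D_1)$ and $N(0,I+D_2)$, with $\|D_1\|,\|D_2\|<1$. Gaussian integration gives $\int f_1f_2/f_0=\det(I-D_1D_2)^{-1/2}$.

Choose $M_0\ge8$ so that, for $M\ge M_0$, we have $0<\vartheta_1\le1$, $qG\ge2$, and also $qG^{h/2}\ge2$ when $h>0$. Assumption (B2) implies $a\le1$, $s\le n$ and $M^2\le n$.

For $\ell\in\{\log M,\log(Mn^h)\}$, write $\psi=\psi(\ell)$ and
$$\lambda_*=\max\{(a^2/M)^{1/(2-h)},\sqrt{\ell/n}\},\qquad t_*=M\lambda_*^{-h},\qquad N_*=\psi/a^2.$$
Then
$$\psi=t_*^2\lambda_*^2,\qquad t_*\lambda_*^2\ge a^2,\qquad M\le t_*\le N_*\le M^2n^h. \tag{A.1}$$
The first two relations are immediate. Since $n^{-1/2}\le\lambda_*\le1$, we have $M\le t_*\le Mn^{h/2}$. If the first term defines $\lambda_*$, then $N_*=t_*$. Otherwise $t_*\le N_*=t_*^2\ell/\log p\le t_*^2$.

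**Proof of Lemma 5.** (i) Regard $\mathcal U^c$ as level $k+1$. Then $\Sigma_E-I$ is block tridiagonal with zero diagonal blocks. Its off-diagonal blocks have norm at most $r/2$, since $\|E\|\le t\lambda$. Splitting $x$ by levels gives
$$|x'(\Sigma_E-I)x|\le r\sum_j\|x_j\|\|x_{j+1}\|\le r\|x\|^2.$$
At a nonleaf vertex of the forest, $\sum_j|\Sigma_{ij}|^h\le1+2D^{1-h/2}\le1+M/2$. At every other feature this sum is at most $2+t\lambda^h\le M$.

(ii) Let $u_j$ be the indicator of level $j$, normalized to unit length. Then $\beta_0=\sum_{j=0}^kx_ju_j$, where
$$x_j-\tfrac r2(x_{j-1}+x_{j+1})=1\{j=0\},\qquad x_{-1}=x_{k+1}=0.$$
Substitution verifies that
$$x_j=(1+q^2)\frac{q^j-q^{2k+2-j}}{1-q^{2k+4}},\qquad0\le j\le k.$$
Hence $w=x_k\ge(1-q^4)q^k$. Since $\sqrt D\ge M^{1/(2-h)}/6$, we have $q^2\ge D^{-\vartheta_1}$. The claim follows from $D^{k-1}\le\max(1,\bar N/s)$.

(iii) The $\mathcal U\times\mathcal U$ block of $\Sigma_E^{-1}$ is $(\Sigma_0-E'E)^{-1}$. Therefore
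$$\Delta_E^2=\max_v\{2\delta'v-v'(\Sigma_0-E'E)v\}\ge\Delta_0^2+\|E\beta_0\|^2.$$
For full $E$, the last term is at least $\lfloor N/2\rfloor t^2\lambda^2w^2/N\ge t^2\lambda^2w^2/3$.

(iv) Nonnegativity follows from $\Sigma_E^{-1}=\sum_{j\ge0}(I-\Sigma_E)^j$. The automorphisms of the forest act transitively on the leaves, so $H_0$ has constant row sums. That row sum is an eigenvalue of $H_0$, and is therefore at most $1/(1-r)$. The resolvent identity gives
$$H_E=H_0+H_0(E'E)_{\mathcal L\mathcal L}H_E.$$
Since $\|E'E\|_\infty\le t^2\lambda^2\le(1-r)/2$, we obtain $\|H_E\|_\infty\le1/(1-r)+\|H_E\|_\infty/2$. ∎

**Proof of Lemma 6.** By (B1), we can choose $\lfloor N/2\rfloor$ disjoint groups of $\lceil\sqrt p\rceil$ features outside $\mathcal U$. Starting from $E=0$, process the groups in order. At each step:

- choose a feature $i$ uniformly from the current group;
- independently choose a uniform $t$-subset $S$ of the leaves used fewer than $t$ times so far;
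- set row $i$ of $E$ equal to $\lambda1_S'$.

After $g$ steps at most $g$ leaves have been used $t$ times. Thus at least $N/2\ge t$ leaves are always available, and the final matrix is full.

Condition on the matrix $E$ before a given step, and let $P_E$ be the law of the observations. The means are fixed, so we subtract them. Under $P_E$, the features of the current group are independent standard normal and independent of the vector $W$ of remaining features. The covariance matrix $\Gamma$ of $W$ satisfies $(\Gamma^{-1})_{\mathcal L\mathcal L}=H_E$.

The choice $(i,S)$ changes only the conditional law of feature $i$ given $W$. Let $\Lambda_{i,S}$ be its likelihood ratio with respect to $P_E$. For $i\ne i'$, conditional independence gives $\mathbb E_E\Lambda_{i,S}\Lambda_{i',T}=1$.

For $i=i'$, whiten $W$ and put $z_S=-\lambda\Gamma^{-1/2}1_S$. By Lemma 5(iv) and (4.1), $\|z_S\|^2\le2t\lambda^2/(1-r)\le1/2$. Apply (F4) with
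$$D_1=\begin{pmatrix}0&z_S\\z_S'&0\end{pmatrix},\qquad D_2=\begin{pmatrix}0&z_T\\z_T'&0\end{pmatrix}.$$
Here $\det(I-D_1D_2)=(1-z_S'z_T)^2$ and $0\le z_S'z_T\le1/2$. Hence
$$\mathbb E_E\Lambda_{i,S}\Lambda_{i,T}=(1-\lambda^21_S'H_E1_T)^{-(2n+1)}\le\exp\Big(\zeta\sum_{j\in S}u_j\Big),\qquad u=\tfrac{1-r}2H_E1_T.$$

By Lemma 5(iv) and symmetry, $0\le u_j\le1$ and $\sum_ju_j\le t$. The exponential is thus at most $e^{t\zeta}$. By (F3) and the inequality $e^{\zeta u_j}\le1+u_je^\zeta$, its average over $S$ is also at most
$$(1+2te^\zeta/N)^t\le\exp(2t^2e^\zeta/N).$$

Two independent choices of $i$ coincide with probability at most $p^{-1/2}$. By (4.2), the chi-square divergence of the one-step mixture from $P_E$ is at most $p^{-1/2}p^{1/4}$. Its total variation distance from $P_E$ is then at most $p^{-1/8}$. Averaging over histories and summing over steps gives a total distance of at most $Np^{-1/8}\le n^{-2}$. ∎

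**Proof of (T2.1).** We begin with a reduction. Suppose a prior on $\Theta(s,M)$ and a point $\theta_0\in\Theta(s,M)$ satisfy two conditions. First, their laws of $2n+1$ observations are within $n^{-2}$ in total variation, for either label of the new observation. Second, $\Delta^2\ge\Delta_0^2+g$ almost surely under the prior.

Every rule has expected error at least $\Phi(-\Delta_0/2)$ at $\theta_0$. Its error averaged over the prior is therefore at least $\Phi(-\Delta_0/2)-n^{-2}$. Since $\Delta$ is bounded on $\Theta(s,M)$,
$$\mathcal R^*\ge cg-n^{-2}. \tag{A.2}$$

*Case 1: $\phi\le\psi_1$.* By (A.1), this case includes $s=1$. Use $\ell=\log M$, and fix a constant $\eta\in(0,r_0]$ with $12\eta^2/(1-r)\le1/4$. In Section 4, take
$$t=\lfloor t_*/2\rfloor,\qquad\lambda=\eta\lambda_*,\qquad\bar N=8MN_*.$$
Then (4.1) follows from (A.1) and $\psi_1\le1$. Also $N\le n^3$, because $D\le M^2\le n$, $N_*\le n$ and $8M\le n$.

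We check (4.2), using $\zeta\le n\lambda_*^2/4$.

- If $\lambda_*^{2-h}=a^2/M$, then $t\zeta\le nt_*\lambda_*^2/4=\frac14\log p$.
- Otherwise $n\lambda_*^2=\log M\ge1$. Then $e^\zeta\le M$ and $N_*\ge t^2/\log p$, so $2t^2e^\zeta/N\le\frac14\log p$.

Lemmas 5 and 6 now give (A.2) with
$$g\ge c\,\psi_1\Big(\frac{s}{8MN_*}\Big)^{\vartheta_1}\ge c\,\phi^{\vartheta_1}\psi_1^{1-\vartheta_1}\ge c\phi.$$
Here we used $s/N_*=\phi/\psi_1$ and $(8M)^{\vartheta_1}\le K$. As $\phi\ge1/n$, the term $n^{-2}$ is negligible. The means were fixed throughout.

*Case 2: $\phi>\psi_1$.* Now $s\ge2$, and it suffices to prove $\mathcal R^*\ge c\phi$. Take $\Sigma=I$ and $\mu_2=0$. Let $\theta_0$ have $\mu_1=e_1$. Under the prior, let
$$\mu_1=e_1+\frac a3\sum_{j=1}^{s-1}e_{i_j},$$
where the $i_j$ are independent and uniform on disjoint groups of $\lceil\sqrt p\rceil$ features other than the first.

Each group has chi-square divergence at most $p^{-1/2}e^{(n+1)a^2/9}\le p^{-1/4}$. The total variation distance is thus at most $sp^{-1/8}\le n^{-2}$. Apply (A.2) with $g=(s-1)a^2/9\ge\phi/18$. ∎

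**Proof of Lemma 1.** Hölder's inequality gives
$$\sum_j|\Sigma_{ij}|\le\Big(\sum_j|\Sigma_{ij}|^h\Big)^{\frac1{2-h}}\Big(\sum_j\Sigma_{ij}^2\Big)^{\frac{1-h}{2-h}}\le2M^{1/(2-h)}.$$
Thus the symmetric matrix $Q=(I-\Sigma)/r$ has $\|Q\|\le1$ and $\|Q\|_\infty\le G/3$. The Chebyshev polynomials satisfy $\|T_j(Q)\|\le1$. By induction from $T_{j+1}(x)=2xT_j(x)-T_{j-1}(x)$, they also satisfy $\|T_j(Q)\|_\infty\le G^j$.

The identity
$$\frac1{1-rx}=\frac{1+q^2}{1-q^2}\Big(1+2\sum_{j\ge1}q^jT_j(x)\Big),\qquad|x|\le1,$$
shows that $\beta=\sum_jc_jT_j(Q)\delta$ with $0<c_j\le4q^j/(1-q)$. Since $\|\delta\|_1\le2\sqrt s$ and $qG\ge2$, the terms with $j\le k$ have total $\ell_1$ norm at most $A\sqrt s(qG)^k$. The remaining terms have total Euclidean norm at most $Aq^k$. The whole series has norm at most $A$. Hence $\beta\in\mathcal C$.

For $v\in\mathcal C$, write $v=x+y$ with $\|x\|_1\le Aq^k\sqrt{s_k}$ and $\|y\|\le Aq^k$. Outside its $\lceil s_k\rceil$ largest coordinates, $x$ has norm at most $\|x\|_1/\sqrt{s_k}$. Therefore $v$ has norm at most $2Aq^k$ outside its own $\lceil s_k\rceil$ largest coordinates. This bounds $\|v^{(k+1)}\|$, and $\|v^{(0)}\|\le A$. ∎

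The upper bound depends on the following estimate for (2.1).

**Lemma 7.** *Fix $v$ with support $V$, and let $m\ge\frac12\log p$. With probability at least $1-5p^{-3}$, we have $(\hat\Sigma-\Sigma)_{Vi}\in\mathcal K$ for every $i$. On this event, if $m\le n$, then for all $\lambda\ge\sqrt{\log(e|V|)/n}$,*
$$\|\hat y(v)-\Sigma v\|^2\le K\frac nm\|v\|^2\Big\{a^2M\lambda^{-h}+\min\big(M^2\lambda^{2-2h},\ aM\lambda^{1-h}\sqrt{|V|}\big)\Big\}. \tag{A.3}$$

*Proof.* Regressing on coordinate $i$ gives
$$(\hat\Sigma-\Sigma)_{Vi}=(\hat\Sigma_{ii}/\Sigma_{ii}-1)\Sigma_{Vi}+\sqrt{\hat\Sigma_{ii}/m}\;W,$$
where $W$ is centered Gaussian with covariance of norm at most 2. By (F1), except with probability $2p^{-4}$, the first term has norm at most $32a_m$ and $\hat\Sigma_{ii}\le49$.

Put $b=2\sqrt{\log(e|V|)}$. Then
$$\mathbb E\operatorname{dist}(W,b\mathbb B_\infty)^2=\sum_j\mathbb E(|W_j|-b)_+^2\le2|V|e^{-b^2/4}<1.$$
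By (F2), except with probability $3p^{-4}$, this distance is at most $5\sqrt{\log p}$ and $|W'v|\le4\sqrt{\log p}\,\|v\|$. A union bound over $i$ proves the first assertion.

On that event $\Sigma_{Vi}$ is feasible in (2.1), so $u=\hat x_i-\Sigma_{Vi}\in2\mathcal K$. Let $I_i=\{j\in V:|\Sigma_{ij}|>\lambda\}$. Optimality and the triangle inequality give
$$|u'v|\le\sum_j|v_ju_j|\le2\sum_{j\in I_i}|v_ju_j|+2\sum_{j\notin I_i}|v_j\Sigma_{ij}|.$$
Split $u$ into its Euclidean and $\ell_\infty$ parts, and put $f_i=\sum_j\min(|\Sigma_{ij}|,\lambda)|v_j|$. We obtain
$$|u'v|\le K\sqrt{n/m}\,(a\|v_{I_i}\|+f_i).$$
The last constraint in $\mathcal K$ also gives $|u'v|\le K\sqrt{n/m}\,a\|v\|$. Consequently,
$$|u'v|^2\le K(n/m)\{a^2\|v_{I_i}\|^2+\min(f_i^2,\ a\|v\|f_i)\}.$$

Each $j$ belongs to at most $M\lambda^{-h}$ of the sets $I_i$. The matrix with entries $\min(|\Sigma_{ij}|,\lambda)$ has row and column sums at most $M\lambda^{1-h}$. Hence $\|f\|\le M\lambda^{1-h}\|v\|$ and $\|f\|_1\le M\lambda^{1-h}\sqrt{|V|}\,\|v\|$. Summing over $i$ proves (A.3). ∎

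**Proof of (T2.2).** Use (A.1) with $\ell=\log(Mn^h)$, so that $\psi=\psi_2$. Write $\varepsilon^2=\phi+\phi^{\vartheta_2}\psi^{1-\vartheta_2}$.

*Step 1: one product.* Fix $v\in\mathcal C$ and a batch of size $m\in[\frac12\log p,n]$. Put
$$x_k=s_k/N_*,\qquad g_k=1+(\log x_k)_+/\log M.$$
A nonzero block $v^{(k)}$ has support size $|V|\le2s_k$. By (A.1), $\log N_*\le2\ell$, so $\log(e|V|)\le4\ell g_k$. We may therefore use $\lambda=y\lambda_*$ in (A.3) for any $y\ge2\sqrt{g_k}$. By (A.1), the braces in (A.3) are then at most
$$K\psi\{y^{-h}+\min(y^{2-2h},\ y^{1-h}\sqrt{x_k})\}.$$

Take $y=2x_k^{-1/2}$ if $x_k<1$, and $y=2\sqrt{g_k}$ otherwise. There are at most $p$ nonzero blocks. By Lemmas 1 and 7, with probability at least $1-5p^{-2}$,
$$\Big\|\sum_k\hat y(v^{(k)})-\Sigma v\Big\|\le K\sqrt{\frac{n\psi}m}\Big(\sum_{x_k<1}q^kx_k^{h/4}+\sum_{x_k\ge1}q^k\sqrt{g_k}\Big). \tag{A.4}$$

If $s\ge N_*$, the first sum is empty. Since $\log G\le K\log M$, we have $g_k\le K(1+k)s/N_*$. The second sum is then at most $K\sqrt{\phi/\psi}$.

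If $s<N_*$, define the real number $k_*$ by $sG^{2k_*}=N_*$. Then $x_k=G^{2(k-k_*)}$ and $q^{2k_*}=(\phi/\psi)^{\vartheta_2}$.

- The second sum is at most $\sum_{k\ge k_*}q^k\sqrt{1+K(k-k_*)}\le Kq^{k_*}$.
- For $h>0$, the first sum is $q^{k_*}\sum_{k<k_*}(qG^{h/2})^{k-k_*}\le2q^{k_*}$.
- For $h=0$, we have $N_*\le M^2\le G^4$. Thus $k_*\le2$, and the first sum is again at most $Kq^{k_*}$.

In all cases, (A.4) is at most $K\varepsilon\sqrt{n/m}$.

*Step 2: the iteration.* The Gaussian tail bound gives $\|\hat\delta-\delta\|\le8a\sqrt s$ with probability at least $1-2/p$. The iterate $v_j$ lies in $\mathcal C$ and is independent of batch $j$. Also $m_j\ge n/(2j^2)\ge\frac12\log p$. Step 1 therefore applies conditionally at each iteration.

Projection onto $\mathcal C$ is nonexpansive and fixes $\beta$, and $\|I-\Sigma\|\le r$. With probability at least $1-7/p$, for all $j$,
$$\|v_{j-1}-\beta\|\le r\|v_j-\beta\|+Kj\varepsilon.$$
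Since $r^J\le K/(J+1)\le Ka\le K\varepsilon$, it follows that
$$\|\hat\beta-\beta\|\le Ar^J+K\varepsilon\sum_{j\ge1}jr^{j-1}\le K\varepsilon.$$

*Step 3: misclassification.* Write $\|v\|_\Sigma^2=v'\Sigma v$. For $\hat\beta\ne0$, put
$$u=\frac{\hat\beta'\delta}{2\|\hat\beta\|_\Sigma},\qquad z=\frac{\hat\beta'\{\hat\mu-(\mu_1+\mu_2)/2\}}{\|\hat\beta\|_\Sigma}.$$
The conditional error is $\frac12\Phi(-u+z)+\frac12\Phi(-u-z)\le\Phi(-u)+z^2$. The class sizes are equal, so $\hat\mu$ is independent of $\hat\beta$ and $\mathbb E(z^2\mid\hat\beta)=1/(2n)$. Furthermore,
$$0\le\frac\Delta2-u=\frac\Delta4\Big\|\frac{\hat\beta}{\|\hat\beta\|_\Sigma}-\frac\beta\Delta\Big\|_\Sigma^2\le\frac{\|\hat\beta-\beta\|_\Sigma^2}{\Delta}.$$
Given $\hat\beta$, the expected excess risk is thus at most $K\|\hat\beta-\beta\|^2+1/n$. This also holds when $\hat\beta=0$, because $\|\beta\|\ge1/2$. The total is at most $K\varepsilon^2+1/n+7/p\le K\varepsilon^2$. ∎

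**Proof of Corollary 3.** (C3.1) Let $M_*=\min\{a^{-2},\sqrt{n/\log n}\}^{1-h}$, which tends to infinity. If $\phi\to0$ and $M=o(M_*)$, then $\psi_1\le\psi_2\to0$, and (T2.2) gives $\mathcal R^*\to0$.

For the converse, we use that $\mathcal R^*$ is nondecreasing in $s$ and $M$. Suppose first that $\phi$ is bounded away from zero along a subsequence. Replace $s$ by $\min(s,\lfloor a^{-2}\rfloor)$ and $M$ by $M_0$. Then (B2) holds eventually, and (T2.1) bounds $\mathcal R^*$ away from zero.

Suppose instead that $M\ge\eta M_*$ along a subsequence, for some $\eta\in(0,1]$. Replace $(s,M)$ by $(1,\eta M_*)$, so that (B2) holds. If $M_*=a^{-2(1-h)}$, the first term of $\psi_1$ is at least $\eta^2$. Otherwise $\log M\asymp\log n$, and the second term is bounded away from zero. In both cases $\log(a^{-2})=O(\log M)$, so $\phi^{\vartheta_1}$ is also bounded away from zero. Now apply (T2.1).

(C3.2) Under either hypothesis, $\psi_1\asymp\psi_2$. By (A.1), $(\psi_1/\phi)^{\vartheta_1}\le(M^2n^h)^{\vartheta_1}=O(1)$. Hence (T2.1) gives the lower bound. The upper bound follows from (T2.2) and $\phi^{\vartheta_2}\psi_2^{1-\vartheta_2}\le\phi+\psi_2$.

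(C3.3) Substitute $\phi\asymp n^{-(1-\xi)}$ and $\psi_1,\psi_2=n^{-\tau+o(1)}$ into Theorem 2. ∎

**Proof of Theorem 4.** (T4.1) Use Example 1 with $\bar N=2F$. The forest occupies at most $4M^2F\le p$ features. A rule that uses a coordinate set $S$ has conditional error at least $\Phi(-\Delta_S/2)$, where $\Delta_S^2=\delta_S'\Sigma_{SS}^{-1}\delta_S$. If $|S|\le F$, then $S$ misses at least half of the leaves. Therefore
$$\Delta^2-\Delta_S^2=\min_{\operatorname{supp}v\subseteq S}\|v-\beta\|_\Sigma^2\ge(1-r)w^2/2.$$
Lemma 5(ii) and the boundedness of $\Delta$ give the claim.

(T4.2) In Example 2, take
$$\lambda=r_0a,\qquad t=\lfloor\min(Ma^{-h}/2,\ 1/a)\rfloor,\qquad\bar N=2t.$$
Then (4.1) holds. Fix a full $E$, which exists by the construction in the proof of Lemma 6. We have $t^2\lambda^2\ge c\min(1,\rho_n^2)$. Since $\bar N\le Mn^{h/2}$ and $M^{\vartheta_1}\le K$, Lemma 5(ii) gives $w^2\ge cn^{-h\vartheta_1/2}$.

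Apply the first assertion of Lemma 7 with $V=\{1,\dots,p\}$ and $m=2n-2$. With probability at least $1/2$, every entry of the pooled covariance matrix has error at most $210a$. All true covariances between $\mathcal U$ and $\mathcal U^c$ are at most $a$ in magnitude. So with $A_0=212$, no edge between these sets survives thresholding.

On this event the rule uses only features in $\mathcal U$, and its conditional error is at least $\Phi(-\Delta_0/2)$. Lemma 5(iii) completes the proof. ∎

## References

[1] Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–2604.

[2] Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* **81**, 675–705.

[3] Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–2420.

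[4] Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

[5] Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

[6] Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491–499.

[7] Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* **17**. arXiv:1311.5179.

[8] Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

[10] Li, Y., Hong, H., Kang, J., He, K., Zhu, J. and Li, Y. (2016). Classification with ultrahigh-dimensional features. arXiv:1611.01541.

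[11] Shao, J., Wang, Y., Deng, X. and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *Ann. Statist.* **39**, 1241–1265.

[12] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.
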